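\documentclass[11pt,onecolumn]{article}
\usepackage{amsfonts,amssymb,amsmath,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\begin{document}
\title{Prediction versus Tightly Grouped Processing Times in Preemptive Scheduling on Identical Machines to Minimize Makespan}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Chen and Tan compared two preemptive makespan problems on $m$ identical machines: non-clairvoyant scheduling with prediction error $\alpha$, and semi online scheduling with all processing times in $[1,r]$, where $r=\alpha^2$. For $m=2,3$ they noticed that the first has the smaller competitive ratio when $\alpha$ is small and the larger one when $\alpha$ is large. We locate this reversal for every $m$. To do so, we determine the optimal ratio of the semi online problem explicitly for all $m$ and $r$. It crosses the guarantee of the non-clairvoyant algorithm PPRR exactly once, at a value of $\alpha$ that tends to about $1.536$ as $m\to\infty$. The best deterministic non-clairvoyant algorithm compares in the same way outside an interval of length $O(1/m)$. Finally, suppose that $\alpha$ is known, that all predictions are given in advance, and that the actual processing times are revealed over list. We show that the optimal ratio is then $c/(1-(1-c/m)^m)$ with $c=1-\alpha^{-2}$, which is below both of the other ratios for every $\alpha>1$.
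\end{abstract}

\section{Introduction}

Advance information can reach an online scheduler in different forms. Semi online algorithms rely on an exact promise about the input as a whole, while algorithms with prediction rely on an inexact estimate of each job. The two forms are usually studied separately. Deciding which is worth more requires the optimal competitive ratios of both problems, since comparing two upper bounds proves nothing.

We make such a comparison for preemptive makespan minimization. Jobs $J_1,\ldots,J_n$ with processing times $p_1,\ldots,p_n$ are to be scheduled from time zero on $m\geq 2$ identical machines $M_1,\ldots,M_m$. A job may be interrupted and moved, but it never runs on two machines at once. The optimal makespan is $\max\{\frac1m\sum_j p_j,\max_j p_j\}$ \cite{McN59}. An algorithm is $\rho$-competitive if its (expected) makespan is at most $\rho$ times this value on every instance.

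In {\it non-clairvoyant scheduling with prediction} \cite{BKLP23}, the algorithm receives predictions $q_1,\ldots,q_n$ with $q_j/\alpha\leq p_j\leq\alpha q_j$. It schedules over time and learns $p_j$ when $J_j$ completes. In {\it semi online scheduling with tightly grouped processing times} \cite{HZ99,HJ04b}, the algorithm knows only that all processing times lie in $[1,r]$. The jobs arrive over list: $p_j$ is revealed when $J_j$ is presented, and all time slots of $J_j$ must be fixed before the next job appears. With $r=\alpha^2$, both models confine each processing time to an interval of ratio $r$. We denote their optimal deterministic competitive ratios, for known $r$, by $N_m(r)$ and $T_m(r)$, respectively. Throughout, we write
$$r=\alpha^2,\qquad \theta=1-\frac1m,\qquad R_m=\frac{1}{1-\theta^m}<\frac{e}{e-1}.$$

Bampis et al.\ \cite{BKLP23} introduced the first problem and the algorithm Predicted Proportional Round Robin (PPRR). Chen and Tan \cite{CT25} showed that the competitive ratio of PPRR is at most
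$$U_m(r)=2-\frac1m-\frac{m-1}{mr},$$
and that $N_m(r)=U_m(r)$ when $(m-1)r$ is an integer. They also remarked that, for $m=2,3$, one has $N_m<T_m$ for small errors and $N_m>T_m$ for large errors. As they point out, $T_m$ had been expressed analytically only for two and three machines \cite{HJ04b}. Their remark suggests a question. Where does the reversal occur for general $m$, and does it occur only once?

Section 2 supplies the missing side of the comparison. We express $T_m(r)$, for all $m$ and $r$, as the largest of $m^2-1$ explicit terms, and we show that randomization does not improve it. In the limit,
\begin{equation}\label{eq:limit}
T_\infty(r):=\lim_{m\to\infty}T_m(r)=\left\{\begin{aligned}
&\frac{r}{\sqrt{r^2+2r-2r\ln r}-1},\quad&&1\leq r<e,\\
&\frac{e}{e-1},&&r\geq e.
\end{aligned}\right.
\end{equation}
Section 3 proves that $U_m-T_m$ is strictly increasing and has a single zero $r_m$, and that $r_m\to r_*\approx 2.359$. We have $N_m<T_m$ below $r_m$ and $N_m>T_m$ above $r_m+O(1/m)$. Inside the remaining short interval we determine the order only when $(m-1)r$ is an integer. Section 4 gives the exact ratio when the predictions are available and the jobs arrive over list.

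Without any advance information, the optimal preemptive ratio over list is $R_m$, by a result of Chen, van Vliet and Woeginger \cite{CVW95}. Seiden, Sgall and Woeginger \cite{SSW00} solved the case of non-increasing processing times; their ratio, which tends to $\frac{1+\sqrt3}{2}$, equals $T_m(1)$. Tightly grouped jobs on two uniform machines were treated in \cite{Du04,HJ04a}. The work closest to ours is that of Ebenlendr and Sgall \cite{ES11}, which builds on \cite{EJS09}. They give an optimal preemptive algorithm for any semi online restriction and characterize its ratio as a supremum over job sequences. Lemmas \ref{lm:lower} and \ref{lm:fill} below are this known framework, specialized to identical machines. Our contribution is to evaluate the supremum. The difficulty is that the lower bound on the processing times excludes the tiny jobs used in the classical worst case, so the number of jobs matters.

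Recent work on related prediction models includes non-preemptive makespan minimization with a predicted order of the jobs \cite{XCT26}, and weighted completion time under multiplicative errors \cite{AC26}.

\section{Semi Online Scheduling with Tightly Grouped Processing Times}

This section determines $T_m(r)$. For a job sequence, let $P_j=p_1+\cdots+p_j$, and let $C_j=\max\{P_j/m,p_1,\ldots,p_j\}$ be the optimal makespan of the first $j$ jobs. We begin with the standard tool for lower bounds \cite{CVW95,EpS00}.

\begin{lemma}\label{lm:lower}
In a preemptive schedule of $n\geq m$ jobs, let $F_j$ be the largest completion time among $J_1,\ldots,J_j$. Then $P_n\leq\sum_{j=n-m+1}^nF_j$.
\end{lemma}

\begin{proof}
The number of jobs running at time $\tau$ is at most the number of indices $j\geq n-m+1$ with $F_j>\tau$. Indeed, if $F_{n-m+1}>\tau$, there are $m$ such indices. Otherwise every running job has such an index. Now integrate over $\tau$.
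\end{proof}

For the upper bound, suppose that each job $J_j$ is given a deadline $d_j\geq p_j$ on arrival, with $d_1\leq d_2\leq\cdots$.

\medskip
{\bf Algorithm FILL} (cf.\ \cite{CVW95,EJS09,ES11})

Machine $M_i$ is kept busy exactly during $[0,L_i)$, where $L_1\geq\cdots\geq L_m$. When $J_j$ arrives, do the following.

1. Put $L_0=d_j$, and offer $J_j$ the interval $[L_i,L_{i-1})$ on $M_i$ for $i=1,\ldots,m$.

2. Fill these intervals in the order $i=1,2,\ldots$, each from its left end, until $J_j$ has received $p_j$ units of processing.

\begin{lemma}\label{lm:fill}
FILL meets every deadline if, for all $j_1<\cdots<j_m$,
\begin{equation}\label{eq:cond}
d_{j_1}+\cdots+d_{j_m}\geq P_{j_1}+p_{j_2}+\cdots+p_{j_m}.
\end{equation}
\end{lemma}

\begin{proof}
The offered intervals are disjoint, and filling them keeps the loads sorted. So it suffices to show that $L_m+p_j\leq d_j$ when $J_j$ arrives. Let $Q_i=L_{i+1}+\cdots+L_m$. Job $J_j$ puts $\min\{p_j,d_j-L_i\}$ units on the first $i$ machines. Hence, for $1\leq i<m$, it changes $Q_i$ to $\max\{Q_i,Q_{i-1}+p_j-d_j\}$, where $Q_0=P_{j-1}$. By induction, using $p_j\leq d_j$, each such $Q_i$ is either $0$ or equal to
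$$P_{j_1}+p_{j_2}+\cdots+p_{j_i}-(d_{j_1}+\cdots+d_{j_i})$$
for some indices $j_1<\cdots<j_i$ of jobs already scheduled. Since $L_m=Q_{m-1}$, the required inequality follows from $p_j\leq d_j$ or from (\ref{eq:cond}) with $j_m=j$.
\end{proof}

The two lemmas yield the characterization of \cite{ES11}:
\begin{equation}\label{eq:sup}
T_m(r)=\sup\left\{\frac{P_n}{C_{n-m+1}+\cdots+C_n}:\ n\geq m,\ p_1,\ldots,p_n\in[1,r]\right\}.
\end{equation}
To see this, let $T\geq1$ be the supremum. The input may stop after any job, so a $\rho$-competitive algorithm, even a randomized one, has $\mathbb{E}[F_j]\leq\rho C_j$. Lemma \ref{lm:lower} gives $\rho\geq T$. Conversely, take $d_j=TC_j$. The last $m$ prefixes of the subsequence $J_1,\ldots,J_{j_1},J_{j_2},\ldots,J_{j_m}$ have optimal makespans at most $C_{j_1},\ldots,C_{j_m}$. Thus (\ref{eq:cond}) holds, and FILL is $T$-competitive.

We next find the worst sequence with a given length $n\geq m$ and a given total $Z\in[n,nr]$. Define the increasing convex function
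$$g(z)=z-\min\left\{r,\frac zm\right\}=\max\{z-r,\theta z\}.$$
A composition of the maps $z\mapsto z-r$ and $z\mapsto\theta z$ is largest when the subtractions come first. Therefore the iterates of $g$ and their inverses are
$$g^i(z)=\max_{0\leq t\leq i}\theta^{i-t}(z-tr),\qquad g^{-i}(z)=\min_{0\leq t\leq i}\left(\theta^{t-i}z+tr\right).$$
The {\it extremal sequence} $\bar p_1,\ldots,\bar p_n$ is defined by its partial sums
$$\bar P_j=\max\{j,g^{n-j}(Z)\},\qquad m\leq j\leq n,$$
together with $\bar p_1=\cdots=\bar p_m=\bar P_m/m$.

For $j\geq m$ we have $g(j)\leq j-1$ and $g(jr)=(j-1)r$. The first fact gives $\bar P_{j-1}=\max\{j-1,g(\bar P_j)\}$ for $j>m$, that is,
\begin{equation}\label{eq:pbar}
\bar p_j=\min\left\{\bar P_j-j+1,\ r,\ \frac{\bar P_j}{m}\right\},\qquad j>m.
\end{equation}
The second gives $\bar P_m\leq mr$. So all $\bar p_j$ lie in $[1,r]$. By (\ref{eq:pbar}), the optimal makespans of the prefixes are $\bar C_j=\bar P_{\max\{j,m\}}/m$.

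\begin{lemma}\label{lm:ext}
Among all sequences of $n$ jobs in $[1,r]$ with total $Z$, the extremal sequence minimizes $C_{n-m+1}+\cdots+C_n$.
\end{lemma}

\begin{proof}
Take any such sequence. Sorting it in non-decreasing order increases no $C_j$, so assume it is sorted. Put $\Delta_j=\max\{\bar P_j-P_j,0\}$ and $w_j=1-\frac{n-j}{m}$. We prove by downward induction that
\begin{equation}\label{eq:ind}
\sum_{i=j+1}^n(C_i-\bar C_i)\geq w_j\Delta_j,\qquad\max\{m,n-m\}\leq j\leq n.
\end{equation}
In this range $0\leq w_j\leq1$. The case $j=n$ holds because $\Delta_n=0$. Assume (\ref{eq:ind}) for some $j>\max\{m,n-m\}$.

Suppose first that $\Delta_{j-1}\leq\Delta_j$. Since $C_j-\bar C_j\geq(P_j-\bar P_j)/m\geq-\Delta_j/m$, the sum starting at $i=j$ is at least $(w_j-\frac1m)\Delta_j\geq w_{j-1}\Delta_{j-1}$.

Suppose now that $\Delta_{j-1}>\Delta_j$. Then $\bar P_{j-1}>P_{j-1}\geq j-1$ and
$$p_j-\bar p_j\geq\Delta_{j-1}-\Delta_j>0.$$
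Hence neither of the first two terms in (\ref{eq:pbar}) attains the minimum, and $\bar p_j=\bar C_j$. As $C_j\geq p_j$, the sum starting at $i=j$ is at least $w_j\Delta_j+(\Delta_{j-1}-\Delta_j)\geq w_{j-1}\Delta_{j-1}$. This proves (\ref{eq:ind}).

If $n\geq2m$, the lemma is (\ref{eq:ind}) with $j=n-m$. Otherwise let $k=n-m<m$. Because the sequence is sorted,
$$\sum_{j=k+1}^mC_j\geq\sum_{j=k+1}^mp_j\geq\frac{m-k}{m}P_m\geq\sum_{j=k+1}^m\bar C_j-w_m\Delta_m.$$
Adding (\ref{eq:ind}) with $j=m$ completes the proof.
\end{proof}

For $0\leq k\leq m-1$, define
\begin{align*}
D_k(Z)&=\sum_{i=0}^{k-1}\max\{m+k-i,\,g^i(Z)\}+(m-k)\max\{m,\,g^k(Z)\},\\
\mathcal{Z}_k&=\{(m+i)r:0\leq i<k\}\cup\{g^{-i}(m+k-i):0\leq i\leq k\}.
\end{align*}

\begin{theorem}\label{thm:T}
For all $m\geq2$ and $r\geq1$, the optimal competitive ratio for preemptive semi online scheduling on $m$ identical machines with processing times in $[1,r]$ is
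$$T_m(r)=\max_{1\leq k\leq m-1}\ \max_{Z\in\mathcal{Z}_k}\ \frac{mZ}{D_k(Z)}.$$
It is achieved by FILL with $d_j=T_m(r)C_j$, and no randomized algorithm does better. The supremum in (\ref{eq:sup}) is attained by an extremal sequence of at most $2m-1$ jobs.
\end{theorem}

\begin{proof}
Let $n=m+k$. For $k\leq m-1$, Lemma \ref{lm:ext} shows that the largest quotient in (\ref{eq:sup}) with $n$ jobs and total $Z\in[n,nr]$ is $mZ/D_k(Z)$. For $k=0$ this equals $1$. For $k\geq m$, the denominator in (\ref{eq:sup}) is at least
$$\frac1m\sum_{i=0}^{m-1}\max\{m+k-i,g^i(Z)\}\geq\frac{D_{m-1}(Z)}{m}.$$
It therefore suffices to show, for $1\leq k\leq m-1$, that the maximum of $mZ/D_k(Z)$ over all $Z>0$ is attained in $\mathcal{Z}_k\cap[n,nr]$.

The function $D_k$ is piecewise linear. Its slope can change only where $g^i(Z)=mr$ for some $i<k$, or where $g^i(Z)=m+k-i$ for some $i\leq k$. These are the points of $\mathcal{Z}_k$. They include $n$, and none exceeds $nr$. For $Z\leq n$, the function $D_k$ is constant, so the quotient increases. Between consecutive points of $\mathcal{Z}_k$, the quotient is linear fractional and hence monotone. Beyond the last point, $D_k(Z)=mZ-b$ with $b\geq0$, so the quotient does not increase.
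\end{proof}

In particular, $T_m$ is continuous and has finitely many linear fractional pieces. It is non-decreasing by (\ref{eq:sup}). We now determine when the grouping stops helping, and what happens for many machines.

\begin{theorem}\label{thm:limit}
We have $T_m(r)\leq R_m$, with equality if and only if $r\geq\left(\frac{m}{m-1}\right)^{m-1}$. For each fixed $r\geq1$, $T_m(r)=T_\infty(r)+O(1/m)$, where $T_\infty$ is given by (\ref{eq:limit}).
\end{theorem}

\begin{proof}
Regard $D_k(Z)$ as a sum of $m$ terms indexed by $i=0,\ldots,m-1$, the last $m-k$ of which are equal. Term $i$ is at least $\theta^iZ$, so $mZ/D_k(Z)\leq R_m$. Equality forces $g(Z)=\theta Z$, that is $Z\leq mr$, and also $\theta^{m-1}Z\geq m$. Hence it forces $r\geq\theta^{1-m}$. Conversely, if $r\geq\theta^{1-m}$, then $k=m-1$ and $Z=m\theta^{1-m}$ give equality. As $\theta^{1-m}<e$, this also proves the asymptotic formula for $r\geq e$.

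Let $1\leq r<e$ and $D(Z)=\sum_{i=0}^{m-1}\max\{m,g^i(Z)\}$. Then $D\leq D_k$, with equality at $Z=g^{-k}(m)$. The numbers $g^i(mx)/m$ are the Euler approximations, with step $1/m$, to the solution of
$$y'=-\min\{y,r\},\qquad y(0)=x.$$
The right side is Lipschitz. So, uniformly for $x$ in a bounded range,
$$\frac{D(mx)}{m^2}=I(x)+O\left(\frac1m\right),\qquad I(x)=\int_0^1\max\{1,y(s)\}\,ds.$$
The function $I$ is convex, being a limit of convex functions.

For $r\leq x\leq r(2-\ln r)$, the solution falls linearly to $r$ in time $(x-r)/r$, and then exponentially to $1$ in time $\ln r$. With $x_*=\sqrt{r^2+2r-2r\ln r}$, we get
$$I(x)=\frac{x^2-r^2}{2r}+(r-1)+\left(1-\frac{x-r}{r}-\ln r\right)=\frac{x_*-1}{r}\,x+\frac{(x-x_*)^2}{2r}.$$
Since $r<x_*<r(2-\ln r)$, the line $\frac{x_*-1}{r}x$ is tangent to $I$ at $x_*$. By convexity, $x/I(x)\leq r/(x_*-1)$ for all $x>0$. The maximum in Theorem \ref{thm:T} is attained with $Z\leq2mr$, so $T_m(r)\leq r/(x_*-1)+O(1/m)$.

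For the reverse inequality, consider the points $g^{-k}(m)/m$, $0\leq k\leq m-1$. They start at $1$, advance by at most $r/m$, and end at $r(2-\ln r)+O(1/m)$. One of them is within $O(1/m)$ of $x_*$, and there $D_k=D$.
\end{proof}

For the cases solved in \cite{HJ04b}, Theorem \ref{thm:T} gives $T_2(r)=\min\{\frac{4+2r}{4+r},\frac43\}$ and $T_3(r)=\min\{\frac{3+2r}{3+r},\frac{27+6r}{24+2r},\frac{27}{19}\}$. Evaluating it for four machines gives
$$T_4(r)=\left\{\begin{aligned}
&\frac{8+6r}{8+3r},&&1\leq r\leq\frac43,\\
&\frac{20+8r}{19+3r},&&\frac43\leq r\leq\frac53,\\
&\frac{5r}{1+3r},&&\frac53\leq r\leq\frac{16}{9},\\
&\frac{256+36r}{212+9r},\quad&&\frac{16}{9}\leq r\leq\frac{16}{7},\\
&\frac{64r}{16+37r},&&\frac{16}{7}\leq r\leq\frac{64}{27},\\
&\frac{256}{175},&&r\geq\frac{64}{27}.
\end{aligned}\right.$$
For $m\leq3$, a worst sequence consists of $m$ unit jobs followed by the sizes $\min\{r,\theta^{-i}\}$, $i=1,\ldots,m-1$. This pattern does not extend to $m=4$. It misses the second, third and fifth pieces, whose worst sequences are four unit jobs followed by $(1,r,r)$, $(3r-4,r,r)$ and $(\frac94r-4,\frac34r,r)$, respectively.

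\section{Comparison with Non-clairvoyant Scheduling}

We now compare $T_m$ with $U_m$ and $N_m$. The bounds on $N_m$ that we need follow from Theorems 3.1 and 3.2 of \cite{CT25}. Since that paper is an extended abstract, we include a short verification.

\begin{lemma}[\cite{CT25}]\label{lm:CT}
We have
$$U_m(r)-\frac1{4m}\leq1+\frac{(m-1)(r-1)}{mr+1}\leq N_m(r)\leq U_m(r),$$
and $N_m(r)=U_m(r)$ when $(m-1)r$ is an integer.
\end{lemma}

\begin{proof}
Note that $U_m(r)=1+\frac{(m-1)(r-1)}{mr}$. The first inequality follows from $(r-1)/r^2\leq\frac14$.

Let $k=\lceil(m-1)r\rceil$, and run an algorithm on $k+1$ unit jobs, each with prediction $\alpha$. Some job completes no earlier than $(k+1)/m$. Change its processing time to $r$. The makespan is now at least $(k+1)/m+r-1$, and the optimum is $(k+r)/m$. Hence $N_m(r)\geq1+\frac{(m-1)(r-1)}{k+r}$, which gives both lower bounds.

For the upper bound, assume $n>m$ and put $\ell_j=q_j/\alpha$. Choose $\tau>0$ with $\sum_j\min\{\ell_j,\tau\}=m\tau$. Run each job with $\ell_j\geq\tau$ on its own machine until it completes. On the other machines, process $\ell_j$ units of every other job during $[0,\tau]$ by McNaughton's rule. Afterwards, start a waiting remainder whenever any machine is free. The last job $J_j$ either never waits, or has a remainder of at most $(1-1/r)p_j$, before whose start all machines are busy. In the second case it completes by time $P_n/m+\theta(1-1/r)p_j$.
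\end{proof}

The key step is that $T_m$ grows more slowly than $U_m$ everywhere.

\begin{lemma}\label{lm:slope}
For every $m\geq2$, the function $U_m-T_m$ is strictly increasing on $[1,\infty)$. There is an absolute constant $\gamma>0$ such that its derivative is at least $\gamma$ at all but finitely many points of $[1,4]$.
\end{lemma}

\begin{proof}
We have $U_m'(r)=\theta/r^2$, and $T_m$ is constant for $r\geq\theta^{1-m}$. So it remains to consider a point $1<r<\theta^{1-m}$ at which $T_m$ is differentiable. For $m=2$, we have $U_2'-T_2'=\frac1{2r^2}-\frac4{(4+r)^2}\geq\frac1{72}$. Let $m\geq3$. Since $rU_m'(r)>\theta^m$ and $r<e$, it suffices to bound $rT_m'(r)$ by $\theta^m$ minus an absolute positive constant. Recall that $\theta^m$ increases with $m$.

Write $T=T_m(r)$. Take an extremal sequence with $n\leq2m-1$ jobs and total $Z$ that attains $T$, and let $t$ be the number of its jobs of size $r$. If $t=0$, the sequence is admissible for slightly smaller $r$, so $T_m'(r)=0$. If $\bar p_1=r$, then $Z=nr$ and all jobs are equal, so $T=T_m(1)$ and again $T_m'(r)=0$. Otherwise $1\leq t\leq m-1$, and these $t$ jobs have indices larger than $m$. By (\ref{eq:pbar}), the first of them has $\bar P_j\geq mr$. Thus
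\begin{equation}\label{eq:Z}
Z\geq(m-1+t)r.
\end{equation}

Shorten each of the $t$ jobs by a small $\delta>0$. A prefix containing $s\geq1$ of them had optimal makespan $\bar P_j/m\geq r$. As $s\leq m$, this value decreases by exactly $s\delta/m$. The denominator in (\ref{eq:sup}) therefore decreases by at least $\frac{t(t+1)}{2m}\delta$, and
$$T_m(r-\delta)\geq\frac{Z-t\delta}{Z/T-\frac{t(t+1)}{2m}\delta}.$$
Let $\delta\to0$ and use (\ref{eq:Z}), noting that $T(t+1)<2m$. We obtain
$$rT_m'(r)\leq h:=\frac{Tt}{m-1+t}\left(1-\frac{T(t+1)}{2m}\right).$$

For $3\leq m\leq5$, maximizing over $T$ gives
$$h\leq\frac{mt}{2(t+1)(m-1+t)}\leq\frac{m}{2m+4\sqrt{m-1}}\leq\frac5{18}<\frac8{27}\leq\theta^m.$$
For $m\geq6$ we have $\theta^m\geq(5/6)^6>\frac13$, so it is enough to prove $h\leq\frac13$. This is equivalent to
$$\left(m-1+\frac{3T^2t^2}{2m}\right)+\left(t+\frac{3T^2t}{2m}\right)\geq3Tt.$$
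The first bracket is at least $Tt\sqrt{6-6/m}$ by the inequality of arithmetic and geometric means. The second is at least $Tt(\frac58+\frac3{2m})$, because $1\leq T\leq\frac85$. Finally, $\sqrt{6-6u}+\frac58+\frac32u$ is concave in $u$, and it exceeds $3$ at both $u=0$ and $u=\frac16$.
\end{proof}

\begin{theorem}\label{thm:cross}
For every $m\geq2$, the equation $U_m(r)=T_m(r)$ has exactly one solution $r_m\geq1$, and $1<r_m\leq3$. There is an absolute constant $K$ such that the following hold.
\begin{enumerate}
\item[(i)] If $r<r_m$, then $N_m(r)\leq U_m(r)<T_m(r)$.
\item[(ii)] If $r>r_m$, then $U_m(r)>T_m(r)$. If in addition $(m-1)r$ is an integer or $r\geq r_m+K/m$, then $N_m(r)>T_m(r)$.
\item[(iii)] $r_m=r_*+O(1/m)$, where $r_*\approx2.359$ is the only solution in $[1,e]$ of
$$\sqrt{r^2+2r-2r\ln r}=1+\frac{r^2}{2r-1}.$$
\end{enumerate}
\end{theorem}

\begin{proof}
A sequence of $2m-1$ unit jobs in (\ref{eq:sup}) shows that
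\begin{equation}\label{eq:T1}
T_m(1)\geq\frac{4m-2}{3m-1}>1=U_m(1).
\end{equation}
By the binomial theorem, $\theta^{1-m}-\theta\geq2+\frac{m-2}{2(m-1)}-\theta\geq\frac32$. Hence
$$T_m(3)\leq R_m=1+\frac{\theta}{\theta^{1-m}-\theta}\leq1+\frac{2\theta}{3}=U_m(3).$$
Continuity and Lemmas \ref{lm:CT} and \ref{lm:slope} now give the existence and uniqueness of $r_m$, part (i), and part (ii) apart from the case $r\geq r_m+K/m$.

Let $K=1/\gamma$. If $r_m+K/m\leq r\leq4$, then $U_m(r)-T_m(r)\geq1/m$, so $N_m(r)>T_m(r)$ by Lemma \ref{lm:CT}. If $r>4$, then $N_m(r)\geq N_m(4)=U_m(4)>R_m\geq T_m(r)$.

By Lemma \ref{lm:slope}, the limit function $2-1/r-T_\infty(r)$ is also strictly increasing on $[1,4]$. It changes sign between $2.35$ and $2.36$, and its zero is $r_*$. Theorem \ref{thm:limit} gives $U_m(r_*)-T_m(r_*)=O(1/m)$, and the bound $\gamma$ on the derivative gives (iii).
\end{proof}

For $m=2,\ldots,6$, the solution of $U_m(r)=R_m$ is at least $\theta^{1-m}$, so it equals $r_m$. The values are
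$$r_2=3,\quad r_3=\frac{19}{7},\quad r_4=\frac{175}{67},\quad r_5=\frac{2101}{821},\quad r_6=\frac{31031}{12281}.$$
For many machines the reversal occurs near $\alpha=\sqrt{r_*}\approx1.536$, where both ratios are about $1.576$.

The reversal needs preemption. Without it, the semi online problem is never the harder one for deterministic algorithms. To see this, take any sequence $p_1,\ldots,p_n$ in $[1,r]$. Give a non-preemptive non-clairvoyant algorithm $n$ predictions equal to $\alpha$, and let the $j$th job it starts have processing time $p_j$. It cannot start that job before $j-m$ of the earlier jobs have completed, and List Scheduling starts it as soon as this happens. By induction, no job starts earlier than under List Scheduling, which is itself a semi online algorithm.

\section{Online over List Scheduling with Prediction}

Each of the two models lacks something that the other has. The semi online algorithm does not know how much work is still to come, and the non-clairvoyant algorithm does not know the size of the job it is scheduling. This section removes both handicaps. The error bound $\alpha$ and all predictions $q_1,\ldots,q_n$ are known in advance. The jobs then arrive over list, in an order that the algorithm does not control, and $p_j$ is revealed when $J_j$ arrives.

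\begin{theorem}\label{thm:V}
Let $\alpha>1$ be known and let $c=1-\alpha^{-2}$. The optimal competitive ratio, deterministic or randomized, for preemptive online over list scheduling with prediction on $m$ identical machines is
$$V_m(r)=\frac{c}{1-\left(1-\frac cm\right)^m}.$$
\end{theorem}

\begin{proof}
Put $\lambda=1-c/m$ and $V=V_m(r)$, so that $\sum_{i=0}^{m-1}\lambda^i=m/V$ and $V>1$. Let $\ell_j=q_j/\alpha$. Then $0\leq p_j-\ell_j\leq cp_j$. Let $G_j$ be the optimal makespan for the processing times $p_1,\ldots,p_j,\ell_{j+1},\ldots,\ell_n$.

For the lower bound we adapt the geometric sequence of \cite{CVW95}. Take $2m$ jobs. The first $m$ have $p_j=\ell_j=1-1/V$. For $i=1,\ldots,m$, let $p_{m+i}=\lambda^{m-i}$ and $\ell_{m+i}=\lambda^{m-i}/r$. Then $P_{2m}=m$. The instance defining $G_{m+i}$ has total processing time
$$m-c\sum_{h=i+1}^m\lambda^{m-h}=m\lambda^{m-i}.$$
Its largest job has size $\lambda^{m-i}$. Indeed, $\lambda\geq\theta$ gives $1-1/V\leq\theta^m\leq\lambda^{m-1}$, and Bernoulli's inequality gives $1/r=1-c\leq\lambda^{m-1}$. Thus $G_{m+i}=\lambda^{m-i}$. After $m+i$ jobs the algorithm cannot exclude this instance, so a $\rho$-competitive algorithm has $\mathbb{E}[F_{m+i}]\leq\rho\lambda^{m-i}$. Lemma \ref{lm:lower} gives $m\leq\rho m/V$.

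For the upper bound, run FILL with $d_j=VG_j$. These deadlines can be computed on arrival. They are non-decreasing, at least $p_j$, and at most $V$ times the final optimum. To check (\ref{eq:cond}), fix $j_1<\cdots<j_m$, let $Z$ be the right side of (\ref{eq:cond}), and put
$$y_i=Z-c\sum_{h=i+1}^mG_{j_h},\qquad0\leq i\leq m.$$
For $i\geq1$, counting the total processing time and using $p_{j_h}\leq G_{j_h}$ gives
$$mG_{j_i}\geq Z-\sum_{h=i+1}^m(p_{j_h}-\ell_{j_h})\geq y_i.$$
Hence $y_{i-1}=y_i-cG_{j_i}\leq\lambda y_i$, and so $y_0\leq\lambda^mZ$. This says that $V\sum_{h=1}^mG_{j_h}\geq Z$, which is (\ref{eq:cond}).
\end{proof}

The ratio $V_m$ increases strictly from $1$ to $R_m$ as $\alpha$ goes from $1$ to infinity. It takes no part in the reversal.

\begin{theorem}
For all $m\geq2$ and $r>1$, we have $V_m(r)<\min\{N_m(r),T_m(r)\}$.
\end{theorem}

\begin{proof}
From $(1-c/m)^m\leq1-c+\theta c^2/2$ we get
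\begin{equation}\label{eq:V}
V_m(r)\leq1+\frac{\theta c}{2-\theta c}.
\end{equation}
Lemma \ref{lm:CT} gives $N_m(r)\geq1+\theta c/(1+\frac1{mr})$. Since $2-\theta c=1+\frac1m+\frac\theta r>1+\frac1{mr}$, we have $V_m(r)<N_m(r)$.

If $r\leq2$, then (\ref{eq:V}) and (\ref{eq:T1}) give $V_m(r)\leq\frac{4m}{3m+1}<\frac{4m-2}{3m-1}\leq T_m(r)$. If $2<r<3$, apply (\ref{eq:sup}) to $m$ unit jobs followed by jobs of sizes $1+i/m$, $i=1,\ldots,m-1$. Here $C_j=P_j/m$ for $j\geq m$, and together with (\ref{eq:V}) we obtain
$$T_m(r)\geq\frac{3m(5m-3)}{(5m+1)(2m-1)}>\frac{3m}{2m+1}>V_m(r).$$
If $r\geq3$, then $T_m(r)=R_m>V_m(r)$ by Theorem \ref{thm:limit}.
\end{proof}

\end{document}
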